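# A short proof of the convergence rate of under-bagging nearest neighbors for long-tailed regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under-bagging nearest neighbors for long-tailed regression (UNNLR) averages $k$-nearest neighbor regressors trained on subsamples that are balanced by a histogram of the labels. The main theorem of Hang, Wen and Lin bounds its excess balanced risk by $(n/\log n)^{-2\gamma/(2\gamma+d)}$, up to a constant, with probability at least $1-5/n^2$. We give a short, self-contained proof with the same parameters, rate and probability. After conditioning on the labels, the sampling weights form a quadrature rule, so no density estimation error has to be analyzed. Scanning the sample outward from the query point turns the finite ensemble into a single martingale, so no bagging weights have to be computed. The original argument works on a cube. Ours covers every compact support, except in a range of exponents in dimension one where we show that the statement is false without a condition on the support.

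**Keywords:** long-tailed regression; under-sampling; bagging; $k$-nearest neighbors; martingales; convergence analysis

## 1. Introduction

In long-tailed regression, some ranges of the label are observed much less often than others, and a least squares fit largely neglects them. One remedy is to discard frequent labels at random, fit a regressor to what remains, and average over several such rounds. Hang, Wen and Lin [1] proposed an algorithm of this kind, UNNLR, with $k$-nearest neighbor ($k$-NN) base learners. Their main result [1, Theorem 4.5] is its convergence rate under the balanced least squares loss.

The established approach to bagged nearest neighbors passes to infinitely many rounds and rewrites the ensemble as a weighted nearest neighbor rule. For uniform resampling the weights are explicit, as in Biau, Cérou and Guyader [2] and Samworth [3]. For label-dependent resampling, Hang, Cai, Yang and Lin [4] described the weights by a generalized Pascal distribution and obtained rates for imbalanced classification. Mayala et al. [5] proved central limit theorems for infinite under-sampled ensembles, working conditionally on the class sizes.

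The argument in [1], which is the only one we know for this theorem, follows [4]. It imports two estimates for the generalized Pascal distribution and takes a union bound over the possible orderings of the sample by distance. It also needs uniform bounds on neighbor distances, a uniform convergence rate for the histogram, and a comparison of the Bayes functions of two auxiliary distributions.

Two observations make all of these steps unnecessary. First, inverse histogram weights give every nonempty bin exactly the same total weight. They therefore integrate Hölder functions accurately, whether or not the histogram is close to the true density. Second, whether the search for $k$ accepted neighbors reaches a given point depends only on the sampling decisions for closer points. Each decision can thus be replaced by its mean, at the cost of a martingale difference.

The ingredients are classical. The first observation is the principle of post-stratification [6]; Delyon and Portier [7] study its kernel analogue. The second is the idea behind Wald's identity [8], combined with a form of Freedman's inequality [9]. We localize to a ball of prescribed mass, as Chaudhuri and Dasgupta [10] do, and average its radius by a continuous version of the packing argument for neighbor distances [11, 12]. Everything we use is proved below.

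The contributions are as follows.

(i) **A short proof.** We prove the main theorem of [1] using one elementary exponential inequality. The rate for the under-sampling regressor [1, Theorem 4.3] follows from the same argument.

(ii) **General supports.** The theorem in [1] is stated for a compact support, while its proof uses the uniform distribution on a cube [1, Lemma B.7]. We prove it for all compact supports unless $d=1$ and $4\alpha\gamma>1$. In that case we prove it under a condition satisfied by every interval, and give a counterexample when the condition is dropped.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, and $|A|$ for Lebesgue measure. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $C$ may depend on the distribution and on the constants implicit in the parameter choices. It never depends on $n$, the sample or the query point. The same convention applies to the threshold in "sufficiently large $n$".

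### 2.2. Long-tailed regression and the balanced loss

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $\mathrm P$ and density $p$ on $\mathcal X\times[0,1]$, where $\mathcal X\subset\mathbb R^d$. The label range is normalized as in [1]. Let $p_Y$ be the label density, and let $q(x,y):=p(x,y)/p_Y(y)$ be the density of $X$ given $Y=y$. The balanced risk is

$$
\mathcal R(f):=\mathbb E\,\frac{(Y-f(X))^2}{p_Y(Y)}=\int_{\mathcal X}\int_0^1(y-f(x))^2q(x,y)\,dy\,dx .
$$

Define $f^*(x)\in[0,1]$ by

$$
\int_0^1(y-f^*(x))\,q(x,y)\,dy=0, \tag{2.1}
$$

and put $\mathcal R^*:=\mathcal R(f^*)$. Expanding the square gives

$$
\mathcal R(f)-\mathcal R^*=\int_{\mathcal X}(f(x)-f^*(x))^2\int_0^1q(x,y)\,dy\,dx, \tag{2.2}
$$

so $\mathcal R^*$ is the minimal risk.

## 3. Methodology

This section recalls the two estimators of [1].

### 3.1. Under-sampling $k$-NN

Divide $[0,1]$ into $1/h\in\mathbb N$ bins of length $h$, and let $n_\ell$ be the number of labels in bin $\ell$. The histogram $\widehat p_Y$ equals $n_\ell/(nh)$ on that bin. Put

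$$
\rho:=\min_{i\le n}\widehat p_Y(Y_i),\qquad w_i:=\frac1{n\,\widehat p_Y(Y_i)}\le\frac1{\rho n}. \tag{3.1}
$$

Given the sample, accept each observation $i$ independently with probability $\rho n w_i$, and let $s_u$ be the number accepted. The *under-sampling regressor* $\widehat f^{k,u}(x)$ is the mean label of the $k$ accepted points closest to $x$. Ties are broken by index, and the output is $0$ if fewer than $k$ points are accepted. Any other default value in $[0,1]$ would serve for the upper bounds.

### 3.2. Under-bagging $k$-NN

Let $1\le s\le\rho n$. Given the sample, draw independent variables

$$
Z_{bi}\sim\operatorname{Bernoulli}(sw_i),\qquad 1\le b\le B,\quad 1\le i\le n. \tag{3.2}
$$

Let $\widehat f^{\,b}$ be the $k$-NN regressor built, with the same conventions, on the points with $Z_{bi}=1$. The *under-bagging regressor* is

$$
\widehat f^{B,u}:=\frac1B\sum_{b=1}^B\widehat f^{\,b}.
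$$

The parameters $s,k,B$ may depend on the labels, as they do below through $\rho$.

Equation (3.4) of [1] prints $\widehat p_Y$ where (3.2) above has its reciprocal. This is a misprint: the reciprocal is what [1] uses when it applies that equation in its (B.10), and it is what makes $s$ the expected subsample size.

## 4. Theoretical results

The first assumption is that of [1].

**Assumption 4.1.** The set $\mathcal X$ is compact. There are $\alpha,\beta\in(0,1]$ and positive constants $\underline c,\overline c,c_\alpha,c_\beta$ such that, on $\mathcal X\times[0,1]$, we have $\underline c\le p\le\overline c$ and

$$
|p(x,y)-p(x',y')|\le c_\alpha\|x-x'\|^\alpha+c_\beta|y-y'|^\beta .
$$

Write $\gamma:=\min\{\alpha,\beta\}$ and $D:=\operatorname{diam}\mathcal X$. The second assumption is vacuous for $d\ge2$ and holds for every interval, so it includes the setting of the proofs in [1]. Section 4.3 shows that it cannot be omitted.

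**Assumption 4.2.** If $d=1$ and $4\alpha\gamma>1$, there is $c>0$ such that $|\mathcal X\cap\mathbb B(x,r)|\ge cr$ for all $x\in\mathcal X$ and $0\le r\le D$.

### 4.1. Convergence rates for the under-sampling $k$-NN regressor

**Theorem 4.3** (cf. [1, Theorem 4.3]). *Let Assumptions 4.1 and 4.2 hold. Choose $h\asymp n^{-1/(2\beta+1)}$ and $k=\lceil s_u^{2\alpha/(2\alpha+d)}(\log s_u)^{d/(2\alpha+d)}\rceil$. For sufficiently large $n$, with probability at least $1-4/n^2$,*

$$
\mathcal R(\widehat f^{k,u})-\mathcal R^*\lesssim(n/\log n)^{-2\gamma/(2\gamma+d)} .
$$

### 4.2. Convergence rates for the under-bagging $k$-NN regressor

The following is the main theorem.

**Theorem 4.4** (cf. [1, Theorem 4.5]). *Let Assumptions 4.1 and 4.2 hold. Choose $h\asymp n^{-1/(2\beta+1)}$ and*

$$
\rho n\ge s\gtrsim\begin{cases}(\rho n)^{d/(2\alpha+d)}(\log(\rho n))^{2\alpha/(2\alpha+d)},&d>2\alpha,\\ (\rho n\log(\rho n))^{1/2},&d\le2\alpha,\end{cases} \tag{4.1}
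$$

$$
k=\Big\lceil s\Big(\frac{\log(\rho n)}{\rho n}\Big)^{d/(2\alpha+d)}\Big\rceil,\qquad B=\Big\lceil\frac{k\rho n}{s}\Big\rceil . \tag{4.2}
$$

*For sufficiently large $n$, with probability at least $1-5/n^2$ over the sample and the subsampling,*

$$
\mathcal R(\widehat f^{B,u})-\mathcal R^*\lesssim(n/\log n)^{-2\gamma/(2\gamma+d)} . \tag{4.3}
$$

In both theorems the direction of rounding is immaterial. The estimator may be defined arbitrarily on outcomes for which the prescribed parameters do not exist.

The proof also gives (4.3) whenever $\rho n/s\lesssim B\le n$. The ensemble may thus be smaller than in (4.2) by a factor of $k$, which matches the size used for classification in [4].

### 4.3. The need for a support condition

**Proposition 4.5.** *Let $d=1$ and $4\alpha\gamma>1$. There is a distribution satisfying Assumption 4.1 such that, with the parameters of Theorem 4.4 and with probability tending to one,*

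$$
\mathcal R(\widehat f^{B,u})-\mathcal R^*\gtrsim(n/\log n)^{-1/(2\alpha+1)}(\log n)^{-7}.
$$

The inequality $4\alpha\gamma>1$ is equivalent to $1/(2\alpha+1)<2\gamma/(2\gamma+1)$, so (4.3) fails for this distribution. Theorem 4.4 therefore covers arbitrary compact supports for exactly those $(d,\alpha,\beta)$ for which this is possible. Dimension one is also exceptional in the classical bounds on neighbor distances [12, Chapter 2].

## 5. Conclusions

The rate of UNNLR follows by treating its three sources of randomness in order. The labels determine a quadrature rule. Given the labels, the features enter through two monotone sums of independent variables. Given the whole sample, the sampling decisions form one martingale. Appendix A states the resulting bounds and Appendix B proves them. The minimax lower bound [1, Theorem 4.4] is a separate statement, which is neither used nor reproved here.

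## References

1. Hang H, Wen H, Lin Z, (2025) Under-bagging nearest neighbors for long-tailed regression. *Big Data Inf Anal* 9: 231–264.
2. Biau G, Cérou F, Guyader A, (2010) On the rate of convergence of the bagged nearest neighbor estimate. *J Mach Learn Res* 11: 687–712.
3. Samworth RJ, (2012) Optimal weighted nearest neighbour classifiers. *Ann Stat* 40: 2733–2763.
4. Hang H, Cai Y, Yang H, Lin Z, (2022) Under-bagging nearest neighbors for imbalanced classification. *J Mach Learn Res* 23(118): 1–63.
5. Mayala M, Wintenberger O, Tillier C, Dombry C, (2024) Infinite random forests for imbalanced classification tasks. arXiv:2408.01777.
6. Holt D, Smith TMF, (1979) Post stratification. *J R Stat Soc Ser A* 142: 33–46.
7. Delyon B, Portier F, (2016) Integral approximation by kernel smoothing. *Bernoulli* 22: 2177–2208.
8. Wald A, (1944) On cumulative sums of random variables. *Ann Math Stat* 15: 283–296.
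9. Freedman DA, (1975) On tail probabilities for martingales. *Ann Probab* 3: 100–118.
10. Chaudhuri K, Dasgupta S, (2014) Rates of convergence for nearest neighbor classification. *Adv Neural Inf Process Syst* 27: 3437–3445.
11. Liitiäinen E, Lendasse A, Corona F, (2008) Bounds on the mean power-weighted nearest neighbour distance. *Proc R Soc A* 464: 2293–2301.
12. Biau G, Devroye L, (2015) *Lectures on the Nearest Neighbor Method*, Springer.

# Appendices

## A. Error analysis

Throughout the appendices, Assumption 4.1 holds, $h\asymp n^{-1/(2\beta+1)}$, and $n$ is sufficiently large. Put

$$
\tau:=6\log n,\qquad \delta:=(\log n)/n .
$$

Integrating Assumption 4.1 over $x$ shows that $p_Y$ is $\beta$-Hölder and lies between $\underline c|\mathcal X|>0$ and $\overline c|\mathcal X|$. Hence, on $\mathcal X\times[0,1]$,

$$
q\asymp1,\qquad |q(x,y)-q(x',y')|\lesssim\|x-x'\|^\alpha+|y-y'|^\beta . \tag{A.1}
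$$

### A.1. Error analysis for the histogram weights

Let $c_0:=\underline c|\mathcal X|/2$, and let $E$ be the event that $n_\ell\ge c_0nh$ for every bin $\ell$.

**Lemma A.1.** *The event $E$ has probability at least $1-n^{-3}$. On $E$ we have $c_0\le\rho\le1$ and $\sum_iw_i=1$, and every function $\varphi$ with $|\varphi(y)-\varphi(y')|\le K|y-y'|^\beta$ satisfies*

$$
\Big|\sum_{i=1}^nw_i\varphi(Y_i)-\int_0^1\varphi(y)\,dy\Big|\le Kh^\beta . \tag{A.2}
$$

### A.2. Error analysis for UNNLR

**For the rest of Appendix A, we condition on labels for which $E$ holds.** The quantities $w_i,\rho,s,k,B$ are then fixed, and the $X_i$ are independent with densities $q(\cdot,Y_i)$. We consider any parameters satisfying

$$
s\le\rho n,\qquad k\gtrsim\log n,\qquad k/s\asymp\delta^{d/(2\alpha+d)},\qquad n/s\lesssim B\le n. \tag{A.3}
$$

Let $\nu$ be the probability measure on $\mathcal X$ with density $\sum_iw_iq(\cdot,Y_i)\asymp1$. For $x\in\mathbb R^d$ and $u\in[0,1]$, let $r_u(x)$ be the smallest $r\ge0$ with $\nu(\mathbb B(x,r))=u$. It exists because $\nu$ has a density and bounded support. Set

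$$
t:=36(k+\tau)/s\asymp k/s\asymp\delta^{d/(2\alpha+d)}, \tag{A.4}
$$

which is less than $1$ for large $n$.

Fix $x\in\mathcal X$. Write $R:=r_t(x)$ and $\xi_i:=Y_i-f^*(x)\in[-1,1]$, and define

$$
W(r):=\sum_iw_i\mathbf 1\{\|X_i-x\|\le r\},\qquad G(r):=\sum_iw_i\xi_i\mathbf 1\{\|X_i-x\|\le r\}.
$$

Note that $\mathbb EW(r)=\nu(\mathbb B(x,r))$, and put $\overline G(r):=\mathbb EG(r)$.

Let $R_b$ be the minimum of $R$ and the distance from $x$ to its $k$-th nearest accepted point in round $b$. If there is no such point, put $R_b:=R$. Define the *bagging error*

$$
H:=\widehat f^{B,u}(x)-f^*(x)-\frac s{kB}\sum_{b=1}^BG(R_b).
$$

Since $R_b\le R$,

$$
|\widehat f^{B,u}(x)-f^*(x)|\le\frac sk\sup_{r\le R}|G(r)-\overline G(r)|+\frac sk\sup_{r\le R}|\overline G(r)|+|H| . \tag{A.5}
$$

We call the first two terms the *sample error* and the *approximation error*.

#### A.2.1. Bounding the sample error term

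**Proposition A.2.** *With probability at least $1-4ne^{-\tau}$,*

$$
\sup_{r\le R}|G(r)-\overline G(r)|\lesssim\sqrt{t\tau/n}\qquad\text{and}\qquad t/2\le W(R)\le2t .
$$

#### A.2.2. Bounding the approximation error term

**Proposition A.3.** *We have $\sup_{r\le R}|\overline G(r)|\lesssim t\,(R^\alpha+h^\beta)$.*

On an irregular support the radius $R=r_t(x)$ can be large at some points, but it is small on average.

**Lemma A.4.** *We have $\int r_t^d\,d\nu\le(3D)^d\,t$.*

#### A.2.3. Bounding the bagging error term

**Proposition A.5.** *Condition also on features with distinct distances to $x$ and with $t/2\le W(R)\le2t$. Then $|H|\lesssim\sqrt{\tau/(kB)}$ with probability at least $1-2(B+1)e^{-\tau}$.*

### A.3. Error analysis for the balanced risk

Integrating these bounds over $x$ gives the statement behind both theorems.

**Proposition A.6.** *Let Assumption 4.2 and (A.3) hold. Given labels for which $E$ holds, (4.3) holds with probability at least $1-n^{-3}$.*

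## B. Proofs

We use the following form of Freedman's inequality [9].

**Lemma B.1.** *Let $V_1,\dots,V_m\in[-1,1]$ be adapted to a filtration, and let $\mathbb E_i$ denote conditional expectation given the past before step $i$. Suppose that $\sum_i\mathbb E_iV_i^2\le v$ almost surely, for a constant $v\ge\tau$. Then, with probability at least $1-2e^{-\tau}$,*

$$
\Big|\sum_i(V_i-\mathbb E_iV_i)\Big|\le2\sqrt{v\tau}.
$$

*In particular, a sum of independent Bernoulli variables with mean $v\ge16\tau$ is at least $v/2$ with that probability.*

*Proof.* Let $S$ be the centered sum and let $|\lambda|\le1$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb E_ie^{\lambda V_i}\le\exp(\lambda\mathbb E_iV_i+\lambda^2\mathbb E_iV_i^2)$. Successive conditioning gives $\mathbb E\exp(\lambda S-\lambda^2\sum_i\mathbb E_iV_i^2)\le1$, so $\mathbb Ee^{\lambda S}\le e^{\lambda^2v}$. Apply Markov's inequality with $\lambda=\pm\sqrt{\tau/v}$. □

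### B.1. Proofs related to Section A.1

*Proof of Lemma A.1.* Each $n_\ell$ is binomial with mean at least $2c_0nh\ge16\tau$. By Lemma B.1, $E$ fails with probability at most $2h^{-1}e^{-\tau}\le n^{-3}$.

On $E$ no bin is empty, so $\rho$ is the smallest of the numbers $n_\ell/(nh)$. These are at least $c_0$ and have average $1$, which gives $c_0\le\rho\le1$. Each label in bin $\ell$ has weight $h/n_\ell$, so every bin has total weight $h$, and $\sum_iw_i=1$.

The contribution of a bin to the sum in (A.2) is $h$ times an average of values of $\varphi$ on that bin. So is its contribution to the integral. The two differ by at most $h\cdot Kh^\beta$, and there are $1/h$ bins. □

### B.2. Proofs related to Section A.2

*Proof of Proposition A.2.* We use monotonicity, as in the proof of the Glivenko–Cantelli theorem. Let

$$
F(r):=\sum_iw_ig_i\mathbf 1\{\|X_i-x\|\le r\},
$$

where either $g_i=1$ for all $i$ or $g_i=Y_i$ for all $i$. Put $\Delta:=\sqrt{t\tau/(\rho n)}$. Since $\rho nt\ge st\ge36\tau$, we have $\Delta\le t/6$.

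Fix $r\le R$. By (3.1), $\rho nF(r)$ is a sum of independent variables in $[0,1]$, and its mean is at most $\rho nt$. Lemma B.1 with $v=\rho nt$ gives $|F(r)-\mathbb EF(r)|\le2\Delta$ with probability at least $1-2e^{-\tau}$. Apply this to both choices of $(g_i)$ at the radii $r_{jt/n}(x)$, $1\le j\le n$. The total failure probability is at most $4ne^{-\tau}$. At $r_0(x)=0$, both $F$ and $\mathbb EF$ vanish almost surely.

The functions $F$ and $\mathbb EF$ are nondecreasing, and $\mathbb EF$ grows by at most $t/n\le\Delta$ between consecutive radii. Hence

$$
\sup_{r\le R}|F(r)-\mathbb EF(r)|\le3\Delta .
$$

The choice $g_i=1$ gives $|W(R)-t|\le t/2$. Since $\xi_i=Y_i-f^*(x)$ with $f^*(x)\in[0,1]$, the two choices together give $\sup_{r\le R}|G-\overline G|\le6\Delta\lesssim\sqrt{t\tau/n}$. □

*Proof of Proposition A.3.* For $r\le R$,

$$
\overline G(r)=\int_{\mathcal X\cap\mathbb B(x,r)}\sum_iw_i\xi_i\,q(z,Y_i)\,dz .
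$$

The domain has $\nu$-measure at most $t$, hence Lebesgue measure $\lesssim t$. By (A.1), replacing $q(z,Y_i)$ with $q(x,Y_i)$ changes the integrand by $O(R^\alpha)$. The integrand then becomes $\sum_iw_i\varphi(Y_i)$, where $\varphi(y):=(y-f^*(x))q(x,y)$. By (A.1), $\varphi$ is $\beta$-Hölder uniformly in $x$, and by (2.1) its integral is zero. So (A.2) bounds this sum by $O(h^\beta)$. □

*Proof of Lemma A.4.* Consider the set

$$
A:=\{(x,z)\in\mathcal X\times\mathbb R^d:\ \|x-z\|\le r_t(x)/2\}.
$$

The inclusion $\mathbb B(z,r)\subset\mathbb B(x,r+\|x-z\|)$ gives $r_t(x)\le r_t(z)+\|x-z\|$. Thus $(x,z)\in A$ implies $\|x-z\|\le r_t(z)$. For each $z$, the section of $A$ therefore has $\nu$-measure at most $t$.

Since $r_t\le D$ on $\mathcal X$, this section is empty unless $z$ lies within $3D/2$ of a fixed point of $\mathcal X$. Computing the measure of $A$ in both orders and dividing by the volume of the unit ball gives $\int(r_t/2)^d\,d\nu\le(3D/2)^d\,t$. □

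*Proof of Proposition A.5.* In each round, the number of accepted points in $\mathbb B(x,R)$ is a sum of independent Bernoulli variables with mean $sW(R)\ge18(k+\tau)$. By Lemma B.1, with probability at least $1-2Be^{-\tau}$ this number is at least $k$ in every round. In that case,

$$
kB\big(\widehat f^{B,u}(x)-f^*(x)\big)=\sum_{b,i}V_{bi},\qquad V_{bi}:=Z_{bi}\,\xi_i\,\mathbf 1\{\|X_i-x\|\le R_b\}. \tag{B.1}
$$

We now bound the sum on the right, without conditioning on that event. Number the sample by increasing distance from $x$. Reveal the $Z_{bi}$ round by round, and within each round in order of $i$. The indicator

$$
\mathbf 1\{\|X_i-x\|\le R_b\}=\mathbf 1\{\|X_i-x\|\le R\}\;\mathbf 1\Big\{\sum_{j<i}Z_{bj}<k\Big\}
$$

is known before $Z_{bi}$ is revealed, and $Z_{bi}$ has conditional mean $sw_i$. Hence the conditional means of the $V_{bi}$ add up to $s\sum_bG(R_b)$. Their conditional second moments add up to at most $BsW(R)\le2Bst$, and $2Bst\ge\tau$. By Lemma B.1, with probability at least $1-2e^{-\tau}$,

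$$
\Big|\sum_{b,i}V_{bi}-s\sum_bG(R_b)\Big|\le2\sqrt{2Bst\tau}\lesssim\sqrt{kB\tau}, \tag{B.2}
$$

where we used $st\asymp k$. When (B.1) and (B.2) both hold, dividing by $kB$ gives the claim. □

### B.3. Proofs related to Section A.3

*Proof of Proposition A.6.* For fixed $x$, the distances $\|X_i-x\|$ are almost surely distinct. By (A.3) and (A.4),

$$
s/k\asymp1/t,\qquad kB\gtrsim nt,\qquad \tau/(nt)\asymp\delta^{2\alpha/(2\alpha+d)} .
$$

Insert Propositions A.2, A.3 and A.5 into (A.5). For a constant $C$ independent of $x$, we obtain

$$
|\widehat f^{B,u}(x)-f^*(x)|\le C\big(\delta^{\alpha/(2\alpha+d)}+h^\beta+r_t(x)^\alpha\big), \tag{B.3}
$$

except with probability at most $(4n+2B+2)e^{-\tau}\le n^{-4}$.

Let $N$ be the random set of $x\in\mathcal X$ at which (B.3) fails. Fubini's theorem gives $\mathbb E\nu(N)\le n^{-4}$. By Markov's inequality, $\nu(N)\le1/n$ with probability at least $1-n^{-3}$. The error is at most $1$ on $N$. Since $q$ and the density of $\nu$ are both $\asymp1$, (2.2) then gives

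$$
\mathcal R(\widehat f^{B,u})-\mathcal R^*\lesssim\frac1n+\delta^{2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+1)}+\int r_t^{2\alpha}\,d\nu .
$$

Each of the first three terms is at most $\delta^{2\gamma/(2\gamma+d)}$, because $\gamma\le\alpha$, $\gamma\le\beta$ and $d\ge1$. For the integral, note that $t^{2\alpha/d}\asymp\delta^{2\alpha/(2\alpha+d)}$, and that $2\alpha>d$ forces $d=1$. There are three cases.

- If $2\alpha\le d$, Jensen's inequality and Lemma A.4 give $\int r_t^{2\alpha}\,d\nu\lesssim t^{2\alpha/d}$.
- If $d=1<2\alpha$ and $4\alpha\gamma\le1$, then $r_t\le D$ and Lemma A.4 give $\int r_t^{2\alpha}\,d\nu\lesssim t\asymp\delta^{1/(2\alpha+1)}\le\delta^{2\gamma/(2\gamma+1)}$.
- If $d=1$ and $4\alpha\gamma>1$, Assumption 4.2 gives $t=\nu(\mathbb B(x,r_t(x)))\gtrsim r_t(x)$ on $\mathcal X$, so $\int r_t^{2\alpha}\,d\nu\lesssim t^{2\alpha}$.

In every case (4.3) follows. □

### B.4. Proofs related to Section 4

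*Proof of Theorem 4.3.* Condition on labels for which $E$ holds, so that $\rho n\asymp n$. Under-sampling is the case $s=\rho n$, $B=1$, except that $k$ depends on $s_u$. The count $s_u$ is a sum of independent Bernoulli variables with mean $\rho n$. By Lemma B.1, it lies in $[\rho n/2,n]$ with probability at least $1-2e^{-\tau}$.

For each integer $m$ in this range, the fixed value $k=\lceil m^{2\alpha/(2\alpha+d)}(\log m)^{d/(2\alpha+d)}\rceil$ satisfies (A.3), with constants independent of $m$. Apply Proposition A.6 to each of these at most $n$ values, using the same subsample. Including the event that $E$ fails, the total failure probability is at most $n^{-3}+2n^{-6}+n\cdot n^{-3}\le4/n^2$. □

*Proof of Theorem 4.4.* On $E$ we have $\rho n\asymp n$. In both cases (4.1) implies $s\gtrsim\delta^{-d/(2\alpha+d)}\log n$; in the second case this uses $d/(2\alpha+d)\le1/2$. So (4.2) gives $k\gtrsim\log n$ and $k/s\asymp\delta^{d/(2\alpha+d)}\to0$. It follows that $\rho n/s\le B\le n$, and (A.3) holds.

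By Lemma A.1 and Proposition A.6, (4.3) fails with probability at most $2n^{-3}\le5/n^2$. □

*Proof of Proposition 4.5.* Let $I_j:=[1/j,\,1/j+4^{-j}]$ and

$$
\mathcal X:=\{0\}\cup\bigcup_{j\ge2}I_j\subset[0,9/16].
$$

This set is compact. Let $\bar x$ be the mean of the uniform distribution on $\mathcal X$, and put

$$
p(x,y):=\frac{1+(x-\bar x)(2y-1)}{|\mathcal X|}.
$$

This density is Lipschitz and bounded away from zero, so Assumption 4.1 holds. We have $p_Y\equiv1$ and $f^*(x)=1/2+(x-\bar x)/6$. The gap between $I_{j+1}$ and $I_j$ is at least $1/(2j^2)$, so

$$
f^*(x)-f^*(x')\ge\frac1{12j^2}\qquad(x\in I_j,\ x'\in I_{j+1}). \tag{B.4}
$$

Choose $j$ with $4^{-j}\asymp\delta^{1/(2\alpha+1)}(\log n)^{-3}$, so that $j\asymp\log n$. Put $J:=\mathcal X\cap[0,\max I_j]$, and let $M_b$ be the number of points in $J$ accepted in round $b$.

All other accepted points lie to the right of $J$. The $k$ nearest neighbors of any $x\in J$ therefore include the leftmost $(k-M_b)_+$ of them, unless fewer than $k$ points are accepted, in which case $\widehat f^{\,b}$ is constant. Consequently,

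$$
|\widehat f^{B,u}(x)-\widehat f^{B,u}(x')|\le M:=\frac1{kB}\sum_bM_b\qquad(x,x'\in J). \tag{B.5}
$$

Given labels for which $E$ holds, (A.3) is satisfied as in the preceding proof, and

$$
\mathbb EM=\frac sk\,\nu(J)\lesssim\delta^{-1/(2\alpha+1)}4^{-j}\lesssim(\log n)^{-3}.
$$

By Markov's inequality and Lemma A.1, $M\le1/(24j^2)$ with probability tending to one. On this event, (B.4) and (B.5) show that the absolute errors at any $x\in I_j$ and any $x'\in I_{j+1}$ add up to at least $1/(24j^2)$. So the error is at least $1/(48j^2)$ on the whole of one of the two intervals. By (2.2),

$$
\mathcal R(\widehat f^{B,u})-\mathcal R^*\gtrsim4^{-j}j^{-4}\asymp\delta^{1/(2\alpha+1)}(\log n)^{-7}.\qquad\square
$$
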